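\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Cs}{\mathcal{C}_{sum}}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\supp}{supp}

\title{\LARGE On the Sum Capacity of a Class of Discrete Memoryless Interference Channels Beyond One-Sided Weak Interference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The sum capacity is determined on open sets of discrete memoryless interference channels where the optimal scheme splits the rate of one user. We first define a class of one-sided channels, said to have layered interference, which contains the weak interference channels of Zhu and Chen and their less noisy extension. Its sum capacity is $\max\{I(UX_1;Y_1)+I(X_2;Y_2|U)\}$. The main result is that this expression remains the sum capacity of every channel, one-sided or two-sided, that is close enough to a regular member of the class. Regularity asks for positive transition probabilities, linearly independent output laws at the first receiver, and an optimal layering that is nondegenerate and strictly decodable. No degradedness, less noisy order or symmetry is required. The converse uses two auxiliary receivers whose channels are drawn at random according to a noisy copy of the first codeword. An example gives an open set on which the sum capacity is attained neither by a constant $U$ nor by $U=X_2$.
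\end{abstract}

\section{Introduction}\label{sec:intro}
In a discrete memoryless interference channel (DMIC), two transmitters share a medium and each has a message for its own receiver. Capacity regions are known under strong interference \cite{CEG}, for certain deterministic and degraded channels \cite{EGC,Benzel,LU}, and for a few other classes \cite{LG,GNZ}. The Han--Kobayashi scheme \cite{HK} is optimal in these cases, but not in general \cite{NXY}.

More is known about the sum capacity. Following the Gaussian result of Sason \cite{Sason}, Zhu and Chen \cite{ZC} showed that treating interference as noise (TIN) achieves the sum capacity when the interference is one-sided and weak, in the sense that $X_2-(X_1,Y_2)-Y_1$ is a Markov chain. The chain can be relaxed to a less noisy condition \cite{ZC2,Farsani}. For two-sided interference, TIN is optimal for certain channels with very weak interference \cite{LNX} and, by a recent theorem of Qu \emph{et al.} \cite{Qu}, in a neighborhood of every regular product channel. Liu and Goldsmith \cite{LG} obtained sum capacities with rate splitting, but they require one-sided interference and an output entropy that is exactly invariant under a change of the interfered user's codeword. An arbitrarily small perturbation can destroy both properties.

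This paper extends the theorem of \cite{ZC} to open sets of channels that need not be one-sided or weak, and on which TIN can be strictly suboptimal. Theorem~\ref{thm:layered} is a short common generalization of the one-sided results above. Theorem~\ref{thm:main}, the main result, shows that its formula stays exact under all sufficiently small perturbations of a channel that is regular in the sense of Definition~\ref{def:regular}. This is not a continuity statement: the upper bound behind Theorem~\ref{thm:layered} can become loose under arbitrarily small perturbations, and it does not apply to two-sided channels. Perturbing a solved channel and using curvature is the approach of \cite{Qu}, and auxiliary receivers are used in \cite{LG,GN}. The new ingredients are the random selection of the auxiliary channels and an interpolation lemma that tunes them to the optimal layering.

Section~\ref{sec:prelim} gives the model, earlier results and basic tools. Section~\ref{sec:layered} treats one-sided channels with layered interference. Section~\ref{sec:main} proves the main theorem and works out an example. Section~\ref{sec:conclusion} concludes.

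\section{Preliminaries}\label{sec:prelim}
\subsection{Discrete Memoryless Interference Channels}
A DMIC has finite alphabets $\X_1,\X_2,\Y_1,\Y_2$ and is described by the pair $W=(W_1,W_2)$ of transition matrices $W_1(y_1|x_1x_2)$ and $W_2(y_2|x_1x_2)$. Messages are independent and uniform, and achievability refers to vanishing average error probability. The sum capacity $\Cs$ is the supremum of $R_1+R_2$ over achievable pairs. Logarithms are natural and $\|\cdot\|$ is the Euclidean norm.

We write $x$ for a symbol of $\X_1$, $v$ for a symbol of $\X_2$, and $\Sigma$ for the simplex of laws on $\X_2$. Fixing $x$ gives two channels with input alphabet $\X_2$,
\[
V_x(y_1|v)=W_1(y_1|xv),\qquad Z_x(y_2|v)=W_2(y_2|xv).
\]
For a law $p_1$ of $X_1$, put $\bar V=\sum_xp_1(x)V_x$ and $\bar Z=\sum_xp_1(x)Z_x$. The channel is one-sided, or a DMZIC, if $Z_x=Z$ for all $x$.

For a channel $A$ on $\X_2$ and $\sigma\in\Sigma$, let $\sigma A$ be the output law and $I_A(\sigma)$ the mutual information between input and output. We call $A$ \emph{positive} if all its entries are positive; then $I_A$ is smooth on $\Sigma$. An affine function on $\Sigma$ is identified with its values at the vertices, $\ell(\sigma)=\sum_v\sigma(v)\ell(v)$. For a function $f$ on $\Sigma$, $\hat f$ is its upper concave envelope, and $\partial f(v,\sigma)$ is the value at the vertex $v$ of its tangent plane at $\sigma$. Thus
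\[
\sum_v\sigma(v)\,\partial f(v,\sigma)=f(\sigma),\qquad \partial I_A(v,\sigma)=D\big(A(\cdot|v)\,\|\,\sigma A\big).
\]

\subsection{Existing Results}
A DMZIC has \emph{weak interference} \cite{ZC} if every $V_x$ is a degraded version of $Z$. By \cite[Theorem 1]{ZC}, its sum capacity is
\begin{equation}\label{eq:tin}
R_{\rm TIN}=\max_{p(x_1)p(x_2)}\{I(X_1;Y_1)+I(X_2;Y_2)\}.
\end{equation}
The same holds under the less noisy condition $I(U;Y_1|X_1)\le I(U;Y_2)$ for all $p(x_1)p(u,x_2)$ \cite{ZC2,Farsani}. Remark~1 of \cite{ZC} raises the question of the weaker condition
\begin{equation}\label{eq:mi}
I(X_2;Y_1|X_1)\le I(X_2;Y_2)\quad\text{for all }p(x_1)p(x_2).
\end{equation}

For any DMIC, define
\begin{equation}\label{eq:Rstar}
R^*(W)=\max_{p(x_1)p(u,x_2)}\{I(UX_1;Y_1)+I(X_2;Y_2|U)\}.
\end{equation}
The expression in braces is an achievable sum rate whenever
\begin{equation}\label{eq:dec}
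I(U;Y_1)\le I(U;Y_2).
\end{equation}
This is a special case of \cite{HK}. User 2 sends a cloud center at rate $I(U;Y_1)$, which both receivers decode first. The remaining messages have rates $I(X_1;Y_1|U)$ and $I(X_2;Y_2|U)$. Liu and Goldsmith \cite[Corollary 2]{LG} proved $\Cs=R^*$ for a DMZIC if a maximizer satisfies (\ref{eq:dec}), possibly after time sharing, and $H(Y_1^n|X_1^n=x_1^n)$ does not depend on $x_1^n$, for every $n$ and every law of $X_2^n$.

Given $p_1$, let
\begin{equation}\label{eq:g}
g_x=I_{\bar Z}-I_{V_x},\qquad g=\sum_xp_1(x)g_x .
\end{equation}
If $\sigma_U$ is the law of $X_2$ given $U$, the objective in (\ref{eq:Rstar}) equals $I(X_1X_2;Y_1)+\E g(\sigma_U)$. Hence
\begin{equation}\label{eq:env}
R^*(W)=\max_{p_1,p_2}\{I(X_1X_2;Y_1)+\hat g(p_2)\}.
\end{equation}
In particular, $|\mathcal U|\le|\X_2|$ suffices, and $R^*$ is continuous in $W$.

\subsection{Useful Properties of Mutual Information}
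\begin{itemize}
\item \emph{Telescoping} \cite{KM}. For any sequences $P^n,Q^n$, with $\Omega_i=(P^{i-1},Q_{i+1}^n)$,
\begin{equation}\label{eq:km}
I(X_2^n;P^n)-I(X_2^n;Q^n)=\sum_{i=1}^n\big(I(X_2^n;P_i|\Omega_i)-I(X_2^n;Q_i|\Omega_i)\big).
\end{equation}
Suppose that $P_i$ and $Q_i$ are obtained from $X_{2i}$ through channels $A_i$ and $B_i$, independently over $i$. Then the $i$th term is $\E[I_{A_i}(\pi_i)-I_{B_i}(\pi_i)]$, where $\pi_i$ is the law of $X_{2i}$ given $\Omega_i$. The mean of $\pi_i$ is the law of $X_{2i}$.

\item \emph{Decoupling.} Let $(K,\Xi)$ be a pair of random variables. If $\sum_kP_K(k)\rho_k(\xi)=0$ and $|\rho_k(\xi)|\le b(\xi)$ for all $k,\xi$, then
\begin{equation}\label{eq:decouple}
\E\rho_K(\Xi)\le I(K;\Xi)+\tfrac12\E\, b(\Xi)^2 .
\end{equation}
Indeed, given $\Xi=\xi$, Pinsker's inequality bounds the mean by $b(\xi)\sqrt{2D(P_{K|\xi}\|P_K)}$.

\item \emph{Flagged mixtures.} The flagged mixture of channels $A_s$ with weights $w(s)$ is the channel $B(s,y|v)=w(s)A_s(y|v)$. Its output includes the flag $s$, and $I_B=\sum_sw(s)I_{A_s}$.
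\end{itemize}

\section{The DMZIC with Layered Interference}\label{sec:layered}
For a DMZIC, $g_x=I_Z-I_{V_x}$ does not depend on $p_1$. Define
\[
\Phi(p_1,p_2)=I(X_1X_2;Y_1)+\sum_xp_1(x)\hat g_x(p_2).
\]
Weak interference makes each $g_x$ concave, so one decomposition of $p_2$, the trivial one, attains all the envelopes. The next definition keeps this property but allows a nontrivial decomposition.

\begin{definition}\label{def:layered}
A DMZIC has \emph{layered interference} if, for some maximizer $(p_1,p_2)$ of $\Phi$, there is a $p(u|x_2)$ such that (\ref{eq:dec}) holds and $\E g_x(\sigma_U)=\hat g_x(p_2)$ for every $x$ with $p_1(x)>0$.
\end{definition}

\begin{theorem}\label{thm:layered}
Every DMZIC satisfies $\Cs\le\max\Phi$. If it has layered interference, then $\Cs=R^*=\max\Phi$.
\end{theorem}
\begin{IEEEproof}
Let $p_{1i},p_{2i}$ be the laws of $X_{1i},X_{2i}$ in a code. Then
\begin{align*}
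n(R_1+R_2)-n\epsilon_n&\stackrel{(a)}{\le}I(X_1^n;Y_1^n)+I(X_2^n;Y_2^n)\\
&=I(X_1^nX_2^n;Y_1^n)+I(X_2^n;Y_2^n)-I(X_2^n;Y_1^n|X_1^n)\\
&\stackrel{(b)}{\le}\sum_{i=1}^n\big(I(X_{1i}X_{2i};Y_{1i})+\E\,\hat g_{X_{1i}}(p_{2i})\big)=\sum_{i=1}^n\Phi(p_{1i},p_{2i}),
\end{align*}
where $(a)$ is Fano's inequality, with $\epsilon_n\to0$, and $(b)$ uses memorylessness and (\ref{eq:km}) for each fixed value of $X_1^n$. Also $R^*\le\max\Phi$, since $\hat g\le\sum_xp_1(x)\hat g_x$. Under Definition~\ref{def:layered}, the objective in (\ref{eq:Rstar}) equals $\max\Phi$ at a distribution satisfying (\ref{eq:dec}), so this value is achievable.
\end{IEEEproof}

\textit{Remark 1:} The less noisy condition says that every $g_x$ is concave. A constant $U$ then satisfies Definition~\ref{def:layered}, and Theorem~\ref{thm:layered} gives (\ref{eq:tin}). Under the invariance condition of \cite{LG} all the $g_x$ coincide, which gives their result in the case without time sharing.

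\section{The DMIC Near a Regular Layered Channel}\label{sec:main}
\subsection{Regular Channels and Their Neighborhoods}
When $U$ is nontrivial, a perturbation can move the optimal decompositions of the different $g_x$ apart, so that $\max\Phi>R^*$. We show that, near the following channels, the smaller value is the correct one.

\begin{definition}\label{def:regular}
A DMZIC is \emph{regular} if (R1) holds, and (R2) and (R3) hold at every maximizer $(p_1,p_2)$ of $\Phi$.
\begin{itemize}
\item[(R1)] $W_1$ and $W_2$ are positive, and the $|\X_1||\X_2|$ laws $W_1(\cdot|xv)$ are linearly independent.
\item[(R2)] The law $p_2$ has full support and is a convex combination $\sum_{j=1}^m\omega_jc_j$ of linearly independent laws $c_j$, with zero weights allowed. There are $a>0$ and affine functions $L_x$ such that, for all $x$, $j$ and $\sigma$,
\[
L_x(c_j)=g_x(c_j),\qquad L_x(\sigma)-g_x(\sigma)\ge a\Gamma(\sigma),\qquad
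\Gamma(\sigma)=\min_j\Big\{\|\sigma-c_j\|^2+\sum_{v\notin\supp c_j}\sigma(v)\Big\}.
\]
\item[(R3)] Let $U$ have law $\omega$, and let $X_2$ have law $c_j$ given $U=j$. Either $I(U;Y_1)<I(U;Y_2)$, or else $p_2=c_1$ and $D(c_j\bar V\|c_1\bar V)<D(c_jZ\|c_1Z)$ for all $j\ge2$.
\end{itemize}
\end{definition}

Condition (R2) says that the functions $g_x-L_x$ have the same maximizers and that these are nondegenerate. A regular DMZIC has layered interference.

\begin{theorem}\label{thm:main}
Every regular DMZIC $W^\circ$ has an open neighborhood, in the set of all DMICs with the same alphabets, on which
\begin{equation}\label{eq:main}
\Cs=\max_{p(x_1)p(u,x_2)}\{I(UX_1;Y_1)+I(X_2;Y_2|U)\},\qquad|\mathcal U|\le|\X_2|.
\end{equation}
\end{theorem}

In this neighborhood, TIN is therefore sum-rate optimal exactly when a constant $U$ attains the maximum. From now on a superscript $\circ$ marks the objects that belong to $W^\circ$.

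\subsection{Three Lemmas}
The first lemma shows that memory in a noisy copy of $X_1^n$ costs rate. We write $K^{\setminus i}$ for $K^n$ without its $i$th entry.

\begin{lemma}\label{lem:copy}
If $W^\circ$ satisfies (R1), there is $\kappa\in(0,1/4]$ such that the following holds for all $W$ near $W^\circ$, all $n$, and all independent $X_1^n,X_2^n$. Let $K^n$ be obtained from $X_1^n$ through the memoryless channel
\[
q(k|x)=\kappa\,1\{k=x\}+(1-\kappa)/|\X_1|,\qquad k\in\X_1,
\]
and let $\iota_i=I(K_i;K^{\setminus i})$. Then
\[
I(X_1^nX_2^n;Y_1^n)\le\sum_{i=1}^n\big(I(X_{1i}X_{2i};Y_{1i})-3\iota_i\big).
\]
\end{lemma}
\begin{IEEEproof}
Near $W^\circ$ the matrix $W_1$ has a bounded right inverse $W_1^+$. Let $G(xv,k)=1\{k=x\}-1/|\X_1|$. For small $\kappa$, the matrix with entries $1/|\X_1|+4\kappa(W_1^+G)(y_1,k)$ is stochastic. Apply it to each $Y_{1i}$ to get $\tilde K_i$. Given both inputs, $\tilde K_i$ has law $q(\cdot|x)$ with $4\kappa$ in place of $\kappa$. By data processing for the divergence from the product of the marginals,
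\[
\sum_iI(X_{1i}X_{2i};Y_{1i})-I(X_1^nX_2^n;Y_1^n)=\sum_iH(Y_{1i})-H(Y_1^n)\ge\sum_iH(\tilde K_i)-H(\tilde K^n).
\]
Order the indices by independent uniform times $\tau_i\in[0,1]$, and let $\mathcal A=\{l:\tau_l\le1/4\}$. Apply the chain rule in this order and keep the terms with $\tau_i>1/4$. This shows that the right side is at least $\frac34\sum_i\E_{\mathcal A}I(\tilde K_i;\tilde K_{\mathcal A\setminus\{i\}})$.

We can realize $K^n$ by keeping $\tilde K_i$ for $i\in\mathcal A$ and drawing the other entries uniformly. Data processing then gives $\iota_i\le\frac14\E_{\mathcal A}I(\tilde K_i;\tilde K_{\mathcal A\setminus\{i\}})$.
\end{IEEEproof}

The second lemma shows that a small change of a channel can move the tangent planes of its mutual information at $m$ given points in any prescribed way, up to a common affine function.

\begin{lemma}\label{lem:interp}
Let $c_1^\circ,\dots,c_m^\circ\in\Sigma$ be linearly independent, and let $A_0$ be a positive channel with linearly independent rows. There are positive channels $A_1,\dots,A_N$ and constants $C,\varepsilon_0>0$ with the following property. Suppose that $c_j\in\Sigma$, $\|c_j-c_j^\circ\|\le\varepsilon_0$, and $|t(v,j)-\partial I_{A_0}(v,c_j)|\le\varepsilon\le\varepsilon_0$ for all $v,j$. Then there are an affine function $\ell$ and a flagged mixture $B$ of $A_0,\dots,A_N$, with weight at least $1-C\varepsilon$ on $A_0$, such that
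\[
\partial I_B(v,c_j)=t(v,j)+\ell(v)\quad\text{for all }v,j.
\]
\end{lemma}
\begin{IEEEproof}
For $m=1$ take $B=A_0$. For $m\ge2$, consider arrays indexed by $(v,j)$, modulo arrays that do not depend on $j$. Let $\mathcal J$ be the set of classes of the arrays $\partial I_A(v,c_j^\circ)$, as $A$ ranges over positive channels with arbitrary finite output alphabets. Flagged mixing shows that $\mathcal J$ is convex. We claim that the class of $A_0$ is an interior point.

If not, a supporting hyperplane gives vectors $\xi_j\in\mathbb R^{\X_2}$, not all zero, with $\sum_j\xi_j=0$, such that $A_0$ maximizes
\[
\sum_{j,v}\xi_j(v)\,\partial I_A(v,c_j^\circ)=\sum_y\varphi\big(A(y|\cdot)\big),\qquad
\varphi(b)=-\sum_j(\xi_j\cdot b)\log(c_j^\circ\cdot b).
\]
The function $\varphi$ is homogeneous of degree one. Its Hessian at a positive vector $b$ in direction $h$ is
\begin{equation}\label{eq:hess}
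-2\sum_j(\xi_j\cdot h)u_j+\sum_j(\xi_j\cdot b)u_j^2,\qquad u_j=\frac{c_j^\circ\cdot h}{c_j^\circ\cdot b},
\end{equation}
and $u$ ranges over all of $\mathbb R^m$ as $h$ varies.

Let $b_y=A_0(y|\cdot)$ be the columns of $A_0$. For small $h$, splitting $b_y$ into $(b_y+h)/2$ and $(b_y-h)/2$ gives another positive channel. So (\ref{eq:hess}) is nonpositive at each $b_y$. If $h_0$ is orthogonal to all the $c_j^\circ$, adding $rh_0$ to $h$ changes (\ref{eq:hess}) by $-2r\sum_j(\xi_j\cdot h_0)u_j$. Since $r$ and $u$ are arbitrary, $\xi_j\cdot h_0=0$. Therefore $\xi_j=\sum_lM_{jl}c_l^\circ$ for a matrix $M$ with $\sum_jM_{jl}=0$, and (\ref{eq:hess}) becomes
\begin{equation}\label{eq:hess2}
\sum_{j,l}M_{jl}\,(c_l^\circ\cdot b)\,(u_j-u_l)^2 .
\end{equation}
For fixed $u$ this is linear in $b$. It is thus nonpositive on the whole convex cone generated by the $b_y$, and $\varphi$ is concave there. By homogeneity,
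\[
\varphi\Big(\sum_y\mu_yb_y\Big)\ge\sum_y\mu_y\varphi(b_y)\quad\text{whenever all }\mu_y\in(0,1).
\]
The columns $(1-\mu_y)b_y$, together with $\sum_y\mu_yb_y$, form a positive channel. Maximality of $A_0$ therefore gives the reverse inequality. The $b_y$ span $\mathbb R^{\X_2}$, so (\ref{eq:hess2}) vanishes for all $u$ and all $b$ in an open set. Hence $\sum_jM_{jl}(u_j-u_l)^2=0$ for every $l$ and $u$. This forces $M_{jl}=0$ for $j\ne l$, and then $M=0$, a contradiction.

Now choose $A_1,\dots,A_N$ so that the convex hull of their classes contains the class of $A_0$ in its interior. When the $c_j^\circ$ are replaced by nearby points $c_j$, this hull still contains a ball of fixed radius about the class of $A_0$. The class of $t$ is a convex combination of the center and a point of the ball, with weight at most $C\varepsilon$ on the latter.
\end{IEEEproof}

The third lemma is the usual persistence of nondegenerate minima. Let $\Gamma^\circ$ be the function in (R2) for the points $c_j^\circ$, and let $\Sigma_j$ be the face of laws supported on $\supp c_j^\circ$.

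\begin{lemma}\label{lem:persist}
Let $f^\circ$ be smooth on $\Sigma$, with $f^\circ(c_j^\circ)=0$ for all $j$ and $f^\circ\ge a\Gamma^\circ$ for some $a>0$. Let $f\to f^\circ$ in $C^2$.
\begin{itemize}
\item[(i)] There are points $c_j\in\Sigma_j$, with $c_j\to c_j^\circ$, at which the derivative of $f$ along $\Sigma_j$ vanishes.
\item[(ii)] If $c_j$ are any such points and $f(c_j)\ge0$ for all $j$, then eventually $f(\sigma)\ge a'\min_j\|\sigma-c_j\|^2$ on $\Sigma$, where $a'>0$ depends only on $f^\circ$.
\end{itemize}
\end{lemma}
\begin{IEEEproof}
For (i), minimize $f$ over a small closed ball of $\Sigma_j$ about $c_j^\circ$. The minimizer tends to $c_j^\circ$, so it is eventually in the relative interior.

For (ii), the hypothesis implies that the Hessian of $f^\circ$ at $c_j^\circ$ is at least $2a$ along $\Sigma_j$, and that $\partial f^\circ(v,c_j^\circ)\ge a$ for $v\notin\supp c_j^\circ$. Let $\sigma$ lie in a small fixed ball about $c_j^\circ$, let $s$ be its mass outside $\supp c_j^\circ$, and let $h=\sigma-c_j$. Then $h$ is within $2s$ of a vector parallel to $\Sigma_j$, and $s=O(\|h\|)$. Taylor's formula eventually gives
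\[
f(\sigma)-f(c_j)\ge\tfrac a2s+\tfrac a2\|h\|^2-C's\|h\|
\]
for a constant $C'$. This is at least $\frac a2\|h\|^2$ if the ball is small enough. Outside these balls, $f^\circ$ is bounded below by a positive constant.
\end{IEEEproof}

\subsection{Proof of Theorem \ref{thm:main}}
\emph{Step 1: two auxiliary receivers.}
Fix $\kappa$ and $q$ from Lemma~\ref{lem:copy}. For a family $(F_x)$ of functions or matrices with uniform average $F_{\rm av}$, put
\[
F^k=F_{\rm av}+\kappa^{-1}(F_k-F_{\rm av}),\qquad\text{so that}\qquad\sum_kq(k|x)F^k=F_x .
\]
As $W\to W^\circ$, each $Z^k$ tends to $Z^\circ$, so it is eventually a positive channel. We may thus generate $Y_{2i}$ from $X_{2i}$ through $Z^{K_i}$ without changing the law of $(X_2^n,Y_2^n)$.

At each position $i$ we will choose two families of channels, $(B_k)$ and $(B_k')$, depending only on $W$ and the marginals $(p_{1i},p_{2i})$. The members of a family are flagged mixtures of one common list of positive channels, and only the weights depend on $k$. Generate $T_i$ and $T_i'$ from $X_{2i}$ through $B_{K_i}$ and $B'_{K_i}$. All of $Y_{2i},T_i,T_i'$, $1\le i\le n$, are drawn independently given $(X_1^n,K^n,X_2^n)$.

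Let $S^n$ be the flags in $T^n$. The triple $(X_1^n,K^n,S^n)$ is independent of $X_2^n$, and $(X_1^n,K^n)-S^n-(X_2^n,T^n)$ is a Markov chain. Hence
\begin{equation}\label{eq:flags}
I(X_2^n;T^n)=I(X_2^n;T^n|K^n)=I(X_2^n;T^n|X_1^n),
\end{equation}
since each term equals $I(X_2^n;T^n|S^n)$. The same holds for $T'^n$. Therefore
\begin{align}
n(R_1+R_2)-n\epsilon_n
&\stackrel{(a)}{\le}I(X_1^nX_2^n;Y_1^n)+\big[I(X_2^n;Y_2^n)-I(X_2^n;T^n)\big]\nonumber\\
&\qquad+\big[I(X_2^n;T^n|K^n)-I(X_2^n;T'^n|K^n)\big]+\big[I(X_2^n;T'^n|X_1^n)-I(X_2^n;Y_1^n|X_1^n)\big]\nonumber\\
&\stackrel{(b)}{\le}\sum_{i=1}^n\big(I(X_{1i}X_{2i};Y_{1i})-3\iota_i+\Delta_{1i}+\Delta_{2i}+\Delta_{3i}\big).\label{eq:sum}
\end{align}
Here $(a)$ uses Fano's inequality and (\ref{eq:flags}), $(b)$ uses Lemma~\ref{lem:copy}, and $\Delta_{1i},\Delta_{2i},\Delta_{3i}$ are the $i$th terms of (\ref{eq:km}) for the three brackets.

Fix $i$ and drop it from single-letter quantities. Let $P$ be the law of $K$, so that $\sum_kP(k)Z^k=\bar Z$. In the first bracket $\Omega=(Y_2^{i-1},T_{i+1}^n)$; let $\pi$ be the law of $X_2$ given $\Omega$. The chain $K-K^{\setminus i}-(X_2^n,\Omega)$ gives
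\begin{equation}\label{eq:iota}
I(K;X_2,\pi)\le I(K;X_2^n,\Omega)\le\iota .
\end{equation}
Define
\[
J_k(v,\sigma)=\sum_yZ^k(y|v)\log\frac{\bar Z(y|v)}{(\sigma\bar Z)(y)},\qquad\text{so that}\qquad\sum_kP(k)J_k=\partial I_{\bar Z}.
\]
Then
\begin{align*}
I(X_2^n;Y_2|\Omega)&=\E J_K(X_2,\pi)+\E D\big(P_{Y_2|X_2^n\Omega}\,\|\,\bar Z(\cdot|X_2)\big)-\E D\big(P_{Y_2|\Omega}\,\|\,\pi\bar Z\big)\\
&\le\E J_K(X_2,\pi)+\iota,
\end{align*}
because data processing bounds the middle term by $I(K;X_2^n,\Omega)$. If $(A_s)$ is the list underlying $(B_k)$, data processing also gives
\begin{align*}
\E\,\partial I_{B_K}(X_2,\pi)&=\E D\big(A_S(\cdot|X_2)\,\|\,\pi A_S\big)
=I(X_2;T|S,\Omega)+\E D\big(P_{X_2|S\Omega}A_S\,\|\,\pi A_S\big)\\
&\le I(X_2;T|S,\Omega)+I(X_2;S|\Omega)\le I(X_2^n;T|\Omega).
\end{align*}
In the other two brackets the channels are memoryless once $K^n$, respectively $X_1^n$, is fixed. We obtain
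\begin{align}
\Delta_1&\le\E\big[J_K(X_2,\pi)-\partial I_{B_K}(X_2,\pi)\big]+\iota,\label{eq:D1}\\
\Delta_2&=\E\big[I_{B_K}(\pi')-I_{B'_K}(\pi')\big],\label{eq:D2}\\
\Delta_3&=\E\Big[\sum_kq(k|X_1)I_{B'_k}(\pi'')-I_{V_{X_1}}(\pi'')\Big],\label{eq:D3}
\end{align}
for random laws with $\E[\pi'|K]=\E[\pi''|X_1]=p_2$. Since $\pi'$ is a function of $(K^{\setminus i},T^{i-1},T'^{\,n}_{i+1})$, we also have $I(K;\pi')\le\iota$. These facts hold whatever is chosen at the other positions.

\emph{Step 2: the optimal layering near a maximizer.}
Fix a maximizer $(p_1^\circ,p_2^\circ)$ of $\Phi^\circ$, with the data $c_j^\circ,\omega^\circ,L_x^\circ,a$ of (R2). In Steps 2--4, limits are taken as $(W,p_1,p_2)\to(W^\circ,p_1^\circ,p_2^\circ)$. The $o(1)$ terms are uniform on $\Sigma$ and do not depend on $n$ or on other features of the code. Put
\[
d_x^\circ=L_x^\circ-g_x^\circ,\qquad L^\circ=\sum_xp_1^\circ(x)L_x^\circ,\qquad d^\circ=L^\circ-g^\circ .
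\]

Let $L\ge g$ be affine with $L(p_2)=\hat g(p_2)$. We check that $L\to L^\circ$. Since $p_2^\circ$ has full support, $L$ stays bounded. Any limit point majorizes $g^\circ$ and equals $\sum_j\omega_j^\circ g^\circ(c_j^\circ)$ at $p_2^\circ$. So it touches $g^\circ$ at every $c_j^\circ$ with $\omega_j^\circ>0$, and by tangency it agrees with $L^\circ$ on $\Sigma_j$. These faces contain all the vertices, so the limit point is $L^\circ$.

Thus $d=L-g\ge0$ tends to $d^\circ$ in $C^2$. Lemma~\ref{lem:persist} gives points $c_j\to c_j^\circ$ at which $d$ is stationary along $\Sigma_j$, and
\begin{equation}\label{eq:growth}
g\le L-a'\delta^2,\qquad\delta(\sigma)=\min_j\|\sigma-c_j\|.
\end{equation}
A decomposition of $p_2$ that attains $\hat g(p_2)$ is supported on the zeros of $d$. It therefore has the form $p_2=\sum_j\omega_jc_j$, and $\omega\to\omega^\circ$ by linear independence.

The corresponding $U$ eventually satisfies (\ref{eq:dec}). In the first case of (R3) this follows by continuity. In the second, $I(U;Y_2)-I(U;Y_1)$ is jointly smooth in $\omega$ and the other parameters, and it vanishes when $\omega_1=1$. Its derivative there toward $\omega_j=1$ is $D(c_j\bar Z\|c_1\bar Z)-D(c_j\bar V\|c_1\bar V)$, which has a positive limit for $j\ge2$. So it is nonnegative nearby. In both cases,
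\begin{equation}\label{eq:ach}
I(X_1X_2;Y_1)+\hat g(p_2)\quad\text{is an achievable sum rate.}
\end{equation}

\emph{Step 3: choice of the auxiliary receivers.}
By Taylor's formula, $d^\circ$ is at most a constant multiple of $\Gamma^\circ$. Fix $\theta\in(0,1/2)$ so small that $d_x^\circ-2\theta d^\circ\ge\frac a2\Gamma^\circ$ for all $x$. Set
\[
L_x=L_x^\circ+L-\sum_{x'}p_1(x')L^\circ_{x'},\qquad d_x=L_x-g_x .
\]
Then $d_x\to d_x^\circ$ in $C^2$, and the $p_1$-averages of $L_x$ and $d_x$ are $L$ and $d$.

The function $d_x$ need not be stationary at $c_j$, so we correct it. Fix smooth functions $\chi_j$ that equal $1$ near $c_j^\circ$ and $0$ near the other $c_l^\circ$. With $\nabla_j$ denoting the gradient along $\Sigma_j$ at $c_j$, define
\[
F_x(\sigma)=\sum_j\chi_j(\sigma)\big[(d_x-d)(c_j)+\nabla_j(d_x-d)\cdot(\sigma-c_j)\big].
\]
Then $F_x\to0$ in $C^2$ and $\sum_xp_1(x)F_x=0$. At $c_j$, the function $d_x-F_x-2\theta d$ is stationary along $\Sigma_j$ and has the value $(1-2\theta)d(c_j)\ge0$. By Lemma~\ref{lem:persist}(ii), for some fixed $a''>0$,
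\begin{equation}\label{eq:growthx}
d_x-F_x-2\theta d\ge a''\delta^2\quad\text{for all }x.
\end{equation}

Let $A_0$ be the flagged mixture of $Z^\circ$ with weight $1-\theta$ and the $V_x^\circ$ with weights $\theta p_1^\circ(x)$, omitting zero weights. Define $A_0'$ in the same way with $2\theta$. By (R1), both are positive and have linearly independent rows. Moreover,
\[
I_{A_0}=I_{Z^\circ}-\theta g^\circ,\qquad I_{A_0'}=I_{Z^\circ}-2\theta g^\circ .
\]
Since $J_k\to\partial I_{Z^\circ}$ and $F^k\to0$, Lemma~\ref{lem:interp} gives families $(B_k)$, $(B_k')$ and affine functions $\ell_k,\ell_k'$ such that
\begin{align}
\partial I_{B_k}(v,c_j)&=J_k(v,c_j)-\theta\,\partial g(v,c_j)+\ell_k(v),\label{eq:match}\\
\partial I_{B'_k}(v,c_j)&=\partial\big(I_{\bar Z}-2\theta g+F^k\big)(v,c_j)+\ell'_k(v).\nonumber
\end{align}
The weights on $A_0$ and $A_0'$ tend to one, so $I_{B_k}\to I_{A_0}$ and $I_{B_k'}\to I_{A_0'}$ in $C^2$.

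A function whose tangent planes vanish at all the $c_j$, and whose Hessian is $o(1)$, is $o(1)\delta^2$. Writing $\bar\ell,\bar\ell'$ for the $P$-averages of $\ell_k,\ell_k'$, we get
\begin{align}
\sum_kP(k)I_{B_k}&=I_{\bar Z}-\theta g+\bar\ell+o(1)\delta^2,\label{eq:B}\\
I_{B'_k}&=I_{\bar Z}-2\theta g+F^k+\ell_k'+o(1)\delta^2 .\label{eq:Bp}
\end{align}

\emph{Step 4: the three estimates.}
For $\Delta_1$, put $r_k=J_k-\partial I_{B_k}+\ell_k$ and $\bar r=\sum_kP(k)r_k$. By (\ref{eq:match}), $r_k-\bar r$ vanishes whenever $\sigma$ is one of the $c_j$. Its gradient in $\sigma$ is $o(1)$, so $|r_k-\bar r|\le o(1)\delta$. Hence, eventually,
\begin{align*}
\Delta_1&\stackrel{(a)}{\le}\E\,r_K(X_2,\pi)-\bar\ell(p_2)+\iota\\
&\stackrel{(b)}{\le}\E\,\bar r(X_2,\pi)+o(1)\E\delta(\pi)^2-\bar\ell(p_2)+2\iota\\
&\stackrel{(c)}{=}\theta\,\E g(\pi)+o(1)\E\delta(\pi)^2-\bar\ell(p_2)+2\iota\\
&\stackrel{(d)}{\le}\theta L(p_2)-\bar\ell(p_2)+2\iota .
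\end{align*}
Here $(a)$ uses (\ref{eq:D1}) and the independence of $K$ and $X_2$; $(b)$ uses (\ref{eq:decouple}) and (\ref{eq:iota}); $(c)$ uses (\ref{eq:B}) and the fact that $X_2$ has law $\pi$ given $\pi$; and $(d)$ uses (\ref{eq:growth}) and $\E\pi=p_2$.

For $\Delta_2$, let $f_k$ be $I_{B_k}-I_{B_k'}$ minus its $P$-average, so that $f_k\to0$ in $C^1$. Let $\ell_k''$ be the affine function of least norm that agrees with $f_k$ at the $c_j$. It exists and is $o(1)$, because the $c_j$ tend to linearly independent points. It depends linearly on $f_k$, so its $P$-average is zero. Thus $|f_k-\ell''_k|\le o(1)\delta$, and $\E\ell''_K(\pi')=0$ because $\E[\pi'|K]=p_2$. Also $\sum_kP(k)F^k=\sum_xp_1(x)F_x=0$. Combining (\ref{eq:D2}), (\ref{eq:decouple}), (\ref{eq:B}) and (\ref{eq:Bp}), and then (\ref{eq:growth}), we eventually have
\begin{align*}
\Delta_2&\le\theta\,\E g(\pi')+o(1)\E\delta(\pi')^2+\bar\ell(p_2)-\bar\ell'(p_2)+\iota\\
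&\le\theta L(p_2)+\bar\ell(p_2)-\bar\ell'(p_2)+\iota .
\end{align*}

For $\Delta_3$, equation (\ref{eq:Bp}) gives, for every $x$,
\[
\sum_kq(k|x)I_{B_k'}-I_{V_x}=L_x-2\theta L+\sum_kq(k|x)\ell_k'-(d_x-F_x-2\theta d)+o(1)\delta^2 .
\]
By (\ref{eq:growthx}), the last two terms together are eventually nonpositive. The others are affine, so (\ref{eq:D3}) yields
\[
\Delta_3\le(1-2\theta)L(p_2)+\bar\ell'(p_2).
\]

Adding the estimates gives $\Delta_1+\Delta_2+\Delta_3\le\hat g(p_2)+3\iota$. By (\ref{eq:env}), the $i$th summand of (\ref{eq:sum}) is at most $R^*(W)$ whenever $(W,p_{1i},p_{2i})$ lies in a sufficiently small neighborhood of $(W^\circ,p_1^\circ,p_2^\circ)$.

\emph{Step 5: the other positions, and achievability.}
The set of maximizers of $\Phi^\circ$ is compact. A finite cover gives an open set $\mathcal G$ of pairs $(p_1,p_2)$ containing it, such that (\ref{eq:ach}) and the conclusion of Step 4 hold on $\mathcal G$ for all $W$ near $W^\circ$. By Theorem~\ref{thm:layered} and continuity, there is $\eta>0$ with $\Phi^\circ\le R^*(W^\circ)-\eta$ outside $\mathcal G$.

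At a position whose marginals lie outside $\mathcal G$, take $B_k=B_k'=Z^\circ$. As $W\to W^\circ$, equations (\ref{eq:D1})--(\ref{eq:D3}) give, uniformly in the marginals,
\[
\Delta_1\le\iota+o(1),\qquad\Delta_2=0,\qquad\Delta_3\le\sum_xp_1(x)\hat g_x^\circ(p_2)+o(1).
\]
The summand of (\ref{eq:sum}) is then at most $R^*(W^\circ)-\eta+o(1)$, which is eventually less than $R^*(W)$. So every summand is at most $R^*(W)$, and $\Cs\le R^*(W)$.

Outside $\mathcal G$, the objective in (\ref{eq:env}) is also at most $\Phi^\circ+o(1)<R^*(W)$. Its maximum is therefore attained in $\mathcal G$, and (\ref{eq:ach}) gives $\Cs\ge R^*(W)$. \hfill$\blacksquare$

\subsection{Numerical Example}
\begin{example}
Let $X_1,X_2$ be binary. Let $N$ be the output of a binary symmetric channel with input $X_2$ and crossover probability $1/4$. Let $N'$ be a binary observation of $N$ with $\Pr\{N'=1|N=0\}=.01$ and $\Pr\{N'=1|N=1\}=.5$. Receiver 1 sees
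\[
Y_1=(X_1\oplus N,\ N').
\]
Receiver 2 sees $X_2$ through a binary symmetric channel with crossover probability $.01$, followed by an erasure with probability $1-\lambda$. We show that this DMZIC is regular for every $\lambda\in[.2,1)$. The choice of links follows the comparison of erasure and symmetric channels in \cite{Nair}.

Put $\alpha=.5$, $\beta=.98$, and $s_l=(-1)^{x_l}$. Given the inputs, the means of $(-1)^{X_1\oplus N}$, of $(-1)^{N'}$, and of their product are
\[
\alpha s_1s_2,\qquad .49(1+\alpha s_2),\qquad .49\,s_1(1+\alpha s_2).
\]
Together with the constants, these span all functions of $(x_1,x_2)$. All transition probabilities are positive, so (R1) holds.

Parametrize the law of $X_2$ by $t=\E(-1)^{X_2}$. Let $\psi(u)=\log2-h_2((1-u)/2)$, where $h_2$ is the binary entropy, so that $\psi'=\artanh$. For both values of $x$,
\[
g_x=\gamma(t)-\gamma(1),\qquad\gamma(t)=\psi(\alpha t)-\lambda\psi(\beta t).
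\]
The function $\gamma$ is even, $\gamma'(1)<0$, and $\gamma''(t)$ has the sign of $\alpha^2-\lambda\beta^2-(1-\lambda)\alpha^2\beta^2t^2$. So $\gamma$ has a unique maximizer $t^*<1$ on $[0,1]$, with $\gamma'>0$ on $(0,t^*)$ and $\gamma'<0$ on $(t^*,1]$. Also $\gamma''(t)<0$ for all positive $t\ge t^*$. The envelope $\hat\gamma$ is constant on $[-t^*,t^*]$ and equals $\gamma$ elsewhere.

The bound $H(Y_1)\le\log2+H(N')$ gives $I(X_1X_2;Y_1)\le\psi(\alpha)+I(N;N')$. Equality holds for uniform $X_1$, and by the third mean above it holds only then. The function $I(N;N')$ is strictly concave in $t$, with maximizer $t_0\approx.334$. Thus $\Phi$ has a unique maximizer: $p_1$ is uniform and $t$ maximizes $I(N;N')+\hat\gamma(t)$. We have $t^*\ge t_0$ exactly when
\[
\lambda\le\lambda_0=\frac{\alpha\artanh(\alpha t_0)}{\beta\artanh(\beta t_0)}\approx.253 .
\]
If $\lambda\le\lambda_0$, the maximizer is $t=t_0$, and (R2) holds with the two points $\pm t^*$ and constant $L_x$. If $\lambda>\lambda_0$, the maximizer lies in $(t^*,t_0)$, and (R2) holds with $m=1$ and the tangent line.

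For uniform $X_1$, the channel $\bar V$ is equivalent to the channel from $X_2$ to $N'$. Differentiating in $t$,
\[
-I_{\bar V}''\le\frac{.245^2}{1-.735^2}<.14<\lambda\beta^2\le-I_Z''.
\]
Integrating twice gives $D(\sigma\bar V\|\sigma'\bar V)<D(\sigma Z\|\sigma'Z)$ for $\sigma\ne\sigma'$, which implies (R3). So Theorem~\ref{thm:main} gives the sum capacity of all DMICs near each channel in Table~\ref{tab:ex}.

\begin{table}[htp]
\centering
\caption{Regimes of the Example ($\lambda_0\approx.253$, $\alpha^2/\beta^2\approx.260$)}\label{tab:ex}
\begin{tabular}{|c|c|c|c|}
\hline
$\lambda$ & $m$ & less noisy & TIN optimal\\\hline
$[.2,\lambda_0)$ & 2 & no & no\\\hline
$\lambda_0$ & 2 & no & yes\\\hline
$(\lambda_0,\alpha^2/\beta^2)$ & 1 & no & yes\\\hline
$[\alpha^2/\beta^2,1)$ & 1 & yes & yes\\\hline
\end{tabular}
\end{table}

Now let $\lambda<\lambda_0$. The unperturbed channel has
\[
\Cs=\max_tI(N;N')+\lambda\psi(\beta)+\gamma(t^*),
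\]
and this value is attained only by splitting $t_0$ into $\pm t^*$. Both a constant $U$ and $U=X_2$ give strictly less in (\ref{eq:main}). By continuity, this remains true on an open set of DMICs.

If moreover $\lambda>\psi(\alpha)/\psi(\beta)\approx.205$, then $g_x>0$ for $|t|<1$, with nonzero slopes at $t=\pm1$. For every DMZIC, $g_x$ vanishes at these endpoints, so (\ref{eq:mi}) holds for all nearby DMZICs. We thus have the exact sum capacity on an open set of DMZICs that satisfy (\ref{eq:mi}), and it exceeds (\ref{eq:tin}) there.

Finally, keep $\lambda<\lambda_0$ and let $\alpha$ take two slightly different values, according to $x_1$. The envelopes $\hat g_0$ and $\hat g_1$ are then attained at different pairs $\pm t^*$, so $\max\Phi>R^*$. The bound of Theorem~\ref{thm:layered} is loose for these one-sided channels, while Theorem~\ref{thm:main} gives their sum capacity.
\end{example}

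\section{Conclusion}\label{sec:conclusion}
We extended the sum capacity theorem for one-sided weak interference to channels with layered interference, and then to all DMICs sufficiently close to a regular layered channel. The latter include open sets of two-sided channels on which partial decoding of the interference is optimal and TIN is not.

The main theorem is local, and we have not estimated the size of its neighborhood. Condition (R1) forces $|\Y_1|\ge|\X_1||\X_2|$, and we do not know how far it can be relaxed. The sum capacity of a general DMZIC satisfying (\ref{eq:mi}) is not determined here.

\end{document}
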